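# The Price of Simultaneous Perturbation in the Random Linear Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By what factor must the element-wise sensitivities of a typical linear assignment problem be divided before they can all be used at once? For $N$ tasks the divisor $2N$ always suffices, and some instances need it. We determine the order of the best divisor for independent random weights and $N+k$ agents, for every $0\le k\le N$. It is $\sqrt N$ when $k\le\sqrt N$, and $(N/k)\log(ek^2/N)$ beyond. Spare agents therefore do not change the order until there are more than $\sqrt N$ of them, while a fixed percentage of spare agents makes the divisor logarithmic.

## I. Introduction

Multi-agent systems often assign tasks using measured costs, and need to know how much error the assignment can tolerate. The *element-wise sensitivity* of an edge is the amount by which its weight can move, with all other weights fixed, before the optimal assignment changes. Measurement errors, however, affect all weights together.

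Michael, Wood, Manzie and Shames [1] showed that the sensitivities become valid simultaneous bounds after division by $2N$, where $N$ is the number of tasks. They used such bounds to prevent assignment churning in vehicle guidance. Their divisor guards against a competing assignment that changes every task and is the cheapest competitor at every edge it changes. We ask which divisor a random instance needs.

Simultaneous perturbations proportional to prescribed scales are the subject of Wendell's tolerance approach [2]. Equal scales give the stability radius [3], for which Friedlander [4] obtained sharp bounds under Gaussian smoothing. For random assignment, Frieze and Sorkin [5] bounded the expected gap to the second-best solution. Aldous [6] and Chatterjee and Ray [7] proved forms of approximate stability of the optimizer. These results do not determine the divisor, because the scales here are the sensitivities themselves, which are dependent and vary over many orders of magnitude. We know of no earlier bound of smaller order than $N$ for random weights.

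The contribution of this work is a pair of matching upper and lower bounds, uniform in the number of spare agents. They cover exponential and uniform weights, among others.

The proof uses the forest of tight dual constraints, which is not new. Its combinatorics is studied in [8]. Mordant [9] obtained its law in the square problem by a change of variables, and a version with one row deleted is used in [10]. The independent exponential spacings that appear in it go back to Nair, Prabhakar and Sharma [11]. The main new step is to bound the sensitivities along every path of this forest, and then along every way of chaining such paths into a competing assignment.

Section II states the problem and the theorem. Sections III and IV describe the forest and its paths. Section V proves the upper bound. Section VI proves the lower bound and passes from exponential to general weights. Section VII returns to guidance, and Section VIII concludes.

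## II. Problem Formulation

There are $N\ge2$ tasks and $M=N+k$ agents, with $0\le k\le N$. Giving task $j$ to agent $a$ costs $w_{aj}$. An assignment gives every task to a different agent, and $\Pi^*$ is the assignment of least total cost, assumed unique.

Let $|s_{aj}|$ be the least extra cost of an assignment that differs from $\Pi^*$ at the edge $(a,j)$. The sensitivity $s_{aj}$ is positive on assigned edges and negative on the others. Following [1], a perturbation is *allowable* if $\Pi^*$ remains optimal after it is added to the weights.

**Definition 1.** The *optimal divisor* $\kappa$ is the least $x>0$ for which $(s_{aj}/x)$ is allowable.

Proposition 1 of [1] says that $\kappa\le 2N$. Lowering assigned weights and raising unassigned ones preserves optimality [1, Theorem 1]. Hence every perturbation with $|\delta_{aj}|\le|s_{aj}|/\kappa$ is allowable. For the same reason, no allowable perturbation, including the output of the recursive algorithm in [1], gives every edge more than the fraction $1/\kappa$ of its sensitivity.

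**Example 1.** Put $w_{jj}=0$ and $w_{j+1,j}=1$, with indices modulo $N$, and make all other weights very large. There is one cheap competitor, and its extra cost equals $|s_{aj}|$ on each of the $2N$ edges it changes. Thus $\kappa=2N$ is possible for every $k$.

**Problem.** Find the order of $\kappa$ when the weights are independent and identically distributed.

Define
$$h=\min\{\sqrt N,\,N/k\},\qquad J=\frac N{h^2},\qquad L=1+\log J,\qquad t_0=\frac1{Nh},$$
with $h=\sqrt N$ when $k=0$.

**Theorem 1.** *Let the weights be independent with a common density $f$ on $[0,\infty)$, where $f(0)>0$ and $f(w)=f(0)+O(w)$ as $w\downarrow0$. For each $\varepsilon>0$ there are $c,C>0$ such that, for all large $N$ and all $0\le k\le N$,*
$$\mathbb P\big(c\,hL\le\kappa\le C\,hL\big)\ge1-\varepsilon .$$

A statement holds *typically* if, for each $\varepsilon>0$, its positive constants can be chosen independently of $N$ and $k$ so that it has probability at least $1-\varepsilon$ for large $N$. Finitely many typical statements typically hold together. Constants may change from line to line and may depend on those chosen earlier. We write $a\vee b=\max\{a,b\}$ and $x_+=x\vee0$. Until Section VI-B, the weights are exponential with mean one.

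## III. The Price Forest

### A. Construction and law

First let $k\ge1$. Call an agent *busy* or *idle* according to $\Pi^*$. Let $I$ be the set of idle agents, and let $\tau(a)$ be the task of a busy agent $a$. The arc $a\to b$ stands for handing this task to $b$, and has length $w_{b\tau(a)}-w_{a\tau(a)}$. Almost surely, all cycles and all paths into $I$ have positive length, and shortest paths are unique.

The *price* $q_a$ is the distance from $a$ to $I$. The *parent* $p(a)$ is the next agent on the shortest path. The parents define a forest with root set $I$. For busy $a$, define the *mark* $u_a$ and the reduced lengths $y_{ab}$ by
$$u_a=w_{a\tau(a)}+q_a,\qquad y_{ab}=w_{b\tau(a)}+q_b-u_a\ge0. \tag{1}$$
Equality holds exactly when $b\in\{a,p(a)\}$. The other arcs leaving busy agents are called *jumps*.

When $k=0$, apply this construction with task $N$ removed. It gives a tree with one task and one mark on each edge. Let $\rho$ minimize $w_{aN}+q_a$, let $u_\rho$ be the minimum, and give task $N$ to $\rho$. Re-root the tree at $I=\{\rho\}$, and give every other agent the task and mark on the edge to its new parent. Then (1) holds, so this assignment is optimal. In this case all agents are busy.

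Number the agents so that $0=q_1\le\dots\le q_M$, and put
$$\Lambda(u)=\sum_b(u-q_b)_+,\qquad \lambda_m=e^{-\Lambda(q_m)},\qquad \gamma_m=\int_{q_m}^\infty e^{-\Lambda(u)}\,du .$$
The next lemma is the form of the representation in [9]–[11] that we need.

**Lemma 1.**

*(a) The gaps $q_{m+1}-q_m$, for $|I|\le m<M$, are independent exponentials of rate $m(M-m)$.*

*(b) Given $q$ and $I$, the forest has probability proportional to $\prod_{a\notin I}\gamma_{a\vee p(a)}$. Given the forest, the marks of non-roots are independent, and $u_a$ has density proportional to $e^{-\Lambda(u)}$ on $u\ge q_a\vee q_{p(a)}$.*

*(c) Given the prices and the marked forest, the jumps have lengths $y_{ab}=(q_b-u_a)_++E_{ab}$, where the $E_{ab}$ are independent mean-one exponentials.*

*Proof.* Let $k\ge1$. Suppose that an assignment, a forest, prices and marks satisfy (1), with the stated equality cases, and that the prices are zero on $I$ and positive elsewhere. Summing (1) shows that the assignment is optimal and that $q$ and $p$ describe its shortest paths. Thus almost every weight matrix corresponds to exactly one such choice.

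The map from $(u,q)$ to the $2N$ weights $u_a-q_a$ and $u_a-q_{p(a)}$ has determinant $\pm1$, as is seen by listing parents before children. Integrating out the other weights leaves the density
$$\prod_{a\notin I}e^{-\Lambda(u_a)}\,\mathbf 1\{u_a\ge q_a\vee q_{p(a)}\}.$$
This proves (b), and lack of memory gives (c).

For (a), note that $\sum_b\gamma_{a\vee b}=\int_{q_a}^\infty\Lambda'e^{-\Lambda}=\lambda_a$. It follows that the Laplacian with conductances $\gamma_{a\vee b}$ has the orthogonal eigenvectors
$$v_m=(\underbrace{1,\dots,1}_{m-1},\,1-m,\,0,\dots,0),\qquad 2\le m\le M,$$
with eigenvalues $\lambda_m$. The vectors $v_m-\mathbf 1$, $m>k$, form a basis of the functions vanishing on $I$. This basis does not depend on $q$, and it diagonalizes the Laplacian quadratic form. By the matrix-tree theorem, the sum over forests is therefore a constant multiple of
$$\prod_{m>k}\lambda_m=\exp\Big(-\sum_m m(M-m)(q_{m+1}-q_m)\Big).$$

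For $k=0$, the weights of task $N$ are independent of the rest, and the law in (b) is unchanged by re-rooting. Lack of memory gives (c) for the arcs leaving $\rho$. ∎

We add independent exponentials $E_{aa}$ and $E_{ap(a)}$, so that $y_{ab}\le(q_b-u_a)_++E_{ab}$ for every busy $a$ and every $b$.

### B. Exchanges

Give each idle agent $a$ a fictitious task of weight zero for all agents, so that $y_{ab}=q_b$. Let $d(a,b)$ be the directed distance for the lengths $y$. Passing tasks around a directed cycle $\Gamma$ raises the cost by its length $y(\Gamma)$.

An *exchange* is a simple directed cycle with at least two agents, at most one of them idle. Every assignment is obtained from $\Pi^*$ by disjoint exchanges. Put $\sigma_{ab}=|s_{a\tau(a)}|+|s_{b\tau(a)}|$ for busy $a$, and $\sigma_{ab}=0$ for idle $a$. Then
$$\kappa=\max_{\Gamma\text{ exchange}}\frac{\sigma(\Gamma)}{y(\Gamma)},\qquad \sigma_{ab}\le2\big(y_{ab}+d(b,a)\big). \tag{2}$$

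### C. Price estimates

Let $g=\lceil3M/4\rceil$, $G=\{1,\dots,g\}$ and $Z_a=M|q_a-q_g|$. The random walk with conductances $\gamma_{a\vee b}$, loops included, has transition probabilities $P(a,b)=\gamma_{a\vee b}/\lambda_a$.

**Lemma 2.** *Typically, for all $a$,*
$$Z_a\le C+\log\frac{M}{\min\{a,M+1-a\}}. \tag{3}$$
*On this event $\gamma_g\ge c/M$ and, with $\nu_m=C\log(eM/m)/M$,*
$$P(a,b)\le\frac{\gamma_{a\vee b}}{\lambda_{a\vee b}}\le\nu_{a\vee b}\ \text{ for all }b,\qquad P(a,b)\ge\frac cM\ \text{ for }b\in G. \tag{4}$$
*If $k\ge1$, then for any given $n\le N/2$, typically*
$$q_{k+n}\le\frac{Cn}{Nk},\qquad \sum_{b>k}e^{-2q_b/t_0}\le CJ. \tag{5}$$

*Proof.* Each nonzero gap, multiplied by $M$, has mean and standard deviation $1/m+1/(M-m)$. The variances have bounded sum, so Kolmogorov's inequality gives (3).

Since $\Lambda'\ge g$ above $q_g$, and $\Lambda'\le M$ everywhere,
$$1/M\le\gamma_m/\lambda_m\le(q_g-q_m)_++1/g .$$
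Also $\Lambda(q_g)=M^{-1}\sum_{a\le g}Z_a\le C$, so $\gamma_g\ge c/M$. As $\gamma_m$ and $\lambda_m\le1$ are nonincreasing, (4) follows.

Finally, Lemma 1(a) gives $\mathbb Eq_{k+n}\le2n/(Nk)$ and
$$\mathbb E\sum_{b>k}e^{-2q_b/t_0}\le\sum_{r\ge1}\prod_{i=0}^{r-1}\frac{k+i}{k+i+2h}=\frac k{2h-1}\le J .$$
Markov's inequality gives (5). ∎

From now on we condition on $I$ and on prices satisfying (3). We will often use
$$\sum_b\nu_b^2\le C/M,\qquad \sum_be^{Z_b/2}\le CM .$$

## IV. Paths in the Forest

By Lemma 1(b), the forest is a weighted random spanning tree of the network with $I$ identified to one vertex. We use two standard facts about such trees [12, Ch. 4].

- **Wilson's algorithm.** Given the paths from some vertices to the root, the path from a further vertex to their union is the loop erasure of a random walk stopped on that union.
- **Edge probabilities.** An edge is present with probability equal to its conductance times its effective resistance. The probability that several edges are all present is at most the product of their probabilities.

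An *upward path* follows parents. Every agent counts as its own ancestor. Let $\operatorname{dep}(b)$ be the number of ancestors of $b$, and let $H=\max_b\operatorname{dep}(b)$.

**Lemma 3.** *Let $k\ge1$, and let $T$ be the time at which the walk from a busy agent $b$ hits $I$. For integers $\ell\ge0$,*
$$ce^{-C\ell k/N}\le\mathbb P(T>\ell)\le e^{-c\ell k/N}, \tag{6}$$
$$\mathbb P(\operatorname{dep}(b)\le\ell)\le C(\ell+\log N)\Big(\frac kN+\frac1k\Big). \tag{7}$$

*Proof.* The set $G$ contains $I$ and at least $M/4$ busy agents. By (4), each step therefore hits $I$ with probability between $ck/N$ and $1-c$. Conditioned on survival to a positive time, the walk is at $a$ with probability at most $C\nu_a$. The next step then hits $I$ with probability at most $Ck\sum_a\nu_a^2\le Ck/N$. This proves (6).

If the walk survives $\ell$ steps and never revisits its first $\ell+1$ positions, then $\operatorname{dep}(b)>\ell$. It fails to survive with probability at most $k\nu_1+C\ell k/N$. From any position, the expected number of later visits to $a$ is at most $C\nu_aN/k$. A revisit therefore has probability at most $C(N/k)(\nu_1+\ell\sum_a\nu_a^2)$. This proves (7). ∎

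Call a non-root $a$ *open* if $u_a\ge q_g$. An open agent has $y_{ab}\le E_{ab}$ for every $b\in G$. Given the forest, non-roots are open independently. Since $\gamma_a\le\gamma_g+Z_a/M$, the probability that $a$ is open is at least $c/(1+Z_a)$.

**Lemma 4.** *Let $V_1,\dots,V_M$ be independent mean-one exponentials given the marked forest. Typically, every upward path $\omega$ with $\ell$ agents satisfies the following.*

*(a) $\sum_{a\in\omega}(Z_a+V_a)\le C(\ell+\log N)$.*

*(b) If $\ell\ge C\log N$, then $\omega$ contains at least $c\ell$ open agents.*

*Proof.* Let $a\ne b$ and $m=a\vee b$. The vector $\mathbf 1_a-\mathbf 1_b$ lies in the span of $v_2,\dots,v_m$, so the effective resistance between $a$ and $b$ is at most $2/\lambda_m$. Identifying $I$ can only lower it. The edge is thus present with probability at most $2\nu_m\le2\nu_b$. By the product bound and Cauchy–Schwarz,
$$\mathbb E\sum_{|\omega|=\ell}\exp\Big(\tfrac14\sum_{a\in\omega}Z_a\Big)\le CM\Big(\sum_b2\nu_be^{Z_b/4}\Big)^{\ell-1}\le MC^\ell .$$
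Markov's inequality, summed over $\ell$, bounds the sums of $Z$. A forest has at most $M^2$ upward paths, so a Chernoff bound and a union bound handle the sums of $V$.

If $\ell\ge\log N$, then (a) shows that at least half the agents of $\omega$ have $Z_a\le C$. A second Chernoff bound and union bound give (b). ∎

We next show that the paths from a few random agents contain many open agents and come close to every agent. Let $\xi_1,\xi_2,\dots$ be independent and uniform in $G$, independent of the marked forest. Let $R_j$ consist of $I$ and all ancestors of $\xi_1,\dots,\xi_j$. Write $X_j$ for the number of open agents in $R_j\cap G$, and put $x_j=\min\{jh,\sqrt{jN}\}$.

**Lemma 5.** *Typically $H\le ChL$, and for a constant $\delta\in(0,1/2)$ the following hold whenever $h\ge1/\delta$.*

*(a) $X_j\ge cx_j$ for $1\le j\le\delta N$.*

*(b) For each $j$ in $\mathcal J=\{2^i\lceil J\rceil:i\ge0\}\cap[1,\delta N]$, every upward path has at most*
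$$r_j=\big\lceil C\sqrt{N/j}\,\log 2j\big\rceil$$
*agents outside $R_j$.*

The proof combines an added-vertex device, as in [13], with the birthday construction of random trees [14].

*Proof.* **Blocks.** Colour the edge from $a$ to $p(a)$ blue if both ends are in $G$ and $a$ is open. Colour it red otherwise. This amounts to splitting each conductance inside $G$ into a blue part $\gamma_g$ and a red remainder. With $I$ identified, call the red components *blocks*, and let $B_0$ be the block containing $I$. Put $\mu_B=|B\cap G|/g$. Every block meets $G$, so $\mu_B\ge1/g$.

Given the red edges, the tree on the blocks has probability proportional to $\prod_{B\ne B_0}\mu_{\mathrm{parent}(B)}$. For these weights, the forests rooted at a set $\mathcal R$ of blocks have total weight $\mu(\mathcal R)$, by the matrix-tree theorem.

Summing over the blue edges shows that a red forest has probability proportional to the product of its conductances times $\prod_B(g\gamma_g|B\cap G|)$. We can therefore sample it as follows. Replace the blue conductances by edges of conductance $g\gamma_g$ from each agent of $G$ to a new vertex, take a random spanning tree, and delete the new vertex.

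Run Wilson's algorithm with the new vertex as root. Its walk is $P$, killed at the first blue step. Identifying $I$ does not alter the walk, since all agents in $I$ have the same transitions. In any two steps it is killed with probability at least $c$. From a uniform starting agent it therefore visits $b$ with probability at most $C\nu_b$. For $k\ge1$ it visits $I$ with probability at most $k/M+Ck\sum_a\nu_a^2\le Ck/M$.

Two independent uniform agents share a block only if their walks meet. They share a block other than $B_0$ only if the walks meet outside $I$. Hence $\mathbb E\sum_{B\ne B_0}|B|^2\le CN$ and $\mathbb E|B_0|^2\le C(N+k^2)$. So typically
$$\sum_{B\ne B_0}|B|^2\le CN,\qquad |B_0|\le CN/h. \tag{8}$$

**Proof of (a).** Condition on the red edges, and let $\mathcal R$ be the set of blocks met by $R_{j-1}$. By the forest formula above, the path from $\xi_j$ meets exactly the new blocks $B_1,\dots,B_m$, in this order, with probability
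$$\mu_{B_1}\cdots\mu_{B_m}\;\mu(\mathcal R\cup\{B_1,\dots,B_m\}),\qquad m\ge0 .$$
This is also the law obtained by drawing from $\mu$ until a known block appears. We may thus generate the blocks from independent draws $Y_1,Y_2,\dots$, with $B_0$ known from the start. If the $j$th repeat occurs at draw $n_j$, then $R_j$ meets $n_j-j$ blocks other than $B_0$. Each is left by a blue edge, so $X_j\ge n_j-j$.

The number of repeats in $n$ draws is at most
$$\#\{i\le n:Y_i=B_0\}+\#\{i<i'\le n:Y_i=Y_{i'}\ne B_0\}.$$
Divided by $n$ and $\binom n2$ respectively, these counts are nonnegative reverse martingales. By Doob's inequality and (8), their sum is typically at most $C(n/h+n^2/N)$ for all $n$. Thus $n_j\ge cx_j$. In the stated range $x_j/j\ge\delta^{-1/2}$, so a small $\delta$ gives (a).

**Proof of (b).** The set $\mathcal J$ is nonempty because $J\le\delta^2N$. Let $j_*>\delta N/2$ be its largest element. For $j\in\mathcal J$ we have $x_j=\sqrt{jN}$. Given $R_j$ and its marks, with $X_j\ge cx_j$, each step of the walk hits $R_j$ with probability at least $c\sqrt{j/N}$.

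By Wilson's algorithm, the probability that one of $\xi_{j+1},\dots,\xi_{2j}$ is more than $A\sqrt{N/j}\log2j$ steps below $R_j$ is at most $Cj(2j)^{-cA}$. For $j=j_*$, the same bound holds with all $M\le Cj$ agents in place of these samples. The sum of these probabilities over $\mathcal J$ is small when $A$ is large. Adding the distances over the scales $j,2j,\dots,j_*$ proves (b).

**The height.** If $h<1/\delta$, then (6) and a union bound give $H\le C\log N\le ChL$. Now let $h\ge1/\delta$. By (b), it suffices to bound the depths of the first $\lceil J\rceil$ samples by $ChL$. For $k\ge\sqrt N$, this follows from (6).

For $k<\sqrt N$ we have $J=1$. Since $\mu_B\ge1/g$, typically $n_1\le C\sqrt N$. By (8), a draw has expected size at most $C$. Thus typically $|R_1|\le|B_0|+\sum_{i\le n_1}|Y_i|\le C\sqrt N$. ∎

Since $\sqrt{N/j}\log2j\ge c\log N$ for $j\le N$, we may enlarge the constant in $r_j$ so that Lemma 4(b) applies to paths of $r_j$ agents.

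## V. An Allowable Divisor

By (2), a short round trip through an arc bounds its sensitivities. We route all round trips through one agent, and show that longer upward paths admit shorter trips. Put
$$\psi(x)=1+x+(\log(1/x))_+ .$$

**Proposition 1.** *Typically there is an agent $z$ such that every upward path of $\ell$ busy agents, from $b$ to $a$, satisfies*
$$N\ell\,\big(d(z,a)+d(b,z)\big)\le CL\,\psi(\ell/h). \tag{9}$$

*Proof.* If $k\ge\sqrt N$, take $z$ idle. Then $d(b,z)=0$, and $d(z,a)\le q_x$ for every $x$ on the path. If also $h<1/\delta$, then $Mq_x\le Z_x+Z_k\le Z_x+C$ and $L\ge c\log N$, so Lemma 4(a) gives (9). Assume from now on that $h\ge1/\delta$.

**Step 1: starting agents.** Using only the prices and the marked forest, we find at least $ch$ open agents within distance $Ct_0$ from $z$.

Suppose $k\ge\sqrt N$, so that $t_0=J/(Nk)$. If $h>N^{1/4}$, use the open ancestors of agent $k+1$. They suffice by (5), (7) and Lemma 4(b). If $h\le N^{1/4}$, consider the $\lceil N^{1/3}\rceil$ cheapest busy agents. Their prices are at most $Ct_0$ by (5). Each is open with probability at least $c/\log N$, so typically at least $h$ of them are open.

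Suppose $k<\sqrt N$. By Markov's inequality, for a typical marked forest the conclusions of Lemma 5 have conditional probability at least $1/2$. So half the agents of $G$ have at least $c_1\sqrt N$ open ancestors. There is also a realization of $R_j$ satisfying Lemma 5(b), with $j$ a constant and $r_j<c_1\sqrt N/4$.

For each of these agents, take its $\lceil c_1\sqrt N/2\rceil$th open ancestor, counted from the root. This ancestor lies in $R_j$, so there are at most $j$ possibilities for it. Let $z$ be the most frequent one. Then
$$z\text{ has at least }c\sqrt N\text{ open ancestors and a set }U\subseteq G\text{ of at least }cN\text{ descendants.} \tag{10}$$
Its ancestors are at distance zero from it.

**Step 2: distances from $z$.** For open $a$ and $b\in G$, regard $E_{ab}$ as the first ring of a rate-one Poisson clock with target $b$. At time $Ct_0$, activate the agents from Step 1 and start their clocks. When a clock rings, activate all inactive open ancestors of its target and start their clocks. Every ancestor of a target rung by time $t$ is within distance $t$ from $z$. All roots are at distance zero from $z$.

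By lack of memory, the successive targets $\xi_1,\xi_2,\dots$ are independent, uniform in $G$, and independent of the marked forest. Lemma 5 therefore applies to them. The wait for ring $i$ is $e_i/(gA_i)$, where the $e_i$ are independent mean-one exponentials and $A_i$ is the number of active agents. By Step 1 and Lemma 5(a), $A_i\ge cx_i$ for $i\le\delta N$.

Typically $\sum_{i\le j}e_i\le Cj$ for all $j$. Also $\sum_{i\le j}1/x_i\le L/h+2\sqrt{j/N}$. Summation by parts shows that ring $j$ occurs by time
$$t_j=\frac CN\Big(\frac Lh+\sqrt{\frac jN}\Big),\qquad 1\le j\le\delta N. \tag{11}$$
If $j\in\mathcal J$ and $\ell>2r_j$, then $a\in R_j$, and so $d(z,a)\le t_j$.

At ring $j_*$, at least $cN$ agents are active. For $x\in G$, consider the next ring from these agents to $x$. For $x\notin G$, consider the least $E_{a'x}$ over active $a'$; these variables have not been examined. This gives
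$$d(z,x)\le t_{j_*}+(Z_x+CV_x)/N$$
with conditionally independent mean-one exponentials $V_x$. Since $d(z,a)\le d(z,x)$ for every $x$ on the path, Lemma 4(a) yields
$$N\ell\,d(z,a)\le C(L\ell/h+\ell+\log N). \tag{12}$$

**Step 3: distances to $z$.** Only $k<\sqrt N$ needs attention. Using the arcs into $U$, every busy $x$ satisfies
$$d(x,z)\le(q_g-u_x)_++CV'_x/N,\qquad V'_x=|U|\min_{x'\in U}E_{xx'} .$$
Given the marked forest, the $V'_x$ are independent mean-one exponentials. The first term is at most $Z_x/M$, and it vanishes when $x$ is open. Since $d(b,z)\le d(x,z)$ for every ancestor $x$ of $b$, Lemma 4(a) shows that (12) also holds for $d(b,z)$.

Now take new samples $\xi_i$, independent of everything else, and let $j\in\mathcal J$. If $\ell>2r_j$, then by Lemma 5(b) the top $r_j$ ancestors of $b$ are the top $r_j$ ancestors of one of $\xi_1,\dots,\xi_j$. Each such set contains at least $cr_j$ open agents. The least $V'_x$ among them exceeds $A\log(2j)/r_j$ with probability at most $(2j)^{-cA}$. A union bound over the $j$ samples and over $j\in\mathcal J$ gives, typically,
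$$d(b,z)\le C\sqrt j\,N^{-3/2}\le Ct_j\qquad\text{whenever }\ell>2r_j .$$

**Step 4: choice of scale.** Since $N/\ell^2=J(h/\ell)^2$,
$$1+(\log(N/\ell^2))_+\le2L\,\psi(\ell/h). \tag{13}$$
If $\ell\le2r_{j_*}\le C\log N$, then (12) and (13) give (9).

Otherwise take the least $j\in\mathcal J$ with $\ell>2r_j$, and put $v=\ell\sqrt{j/N}$. By (11) and Step 3, the left side of (9) is at most $C(L\ell/h+v)$. If $j=\lceil J\rceil$, then $v\le2\ell/h$. If not, then $\ell\le2r_{j/2}$, so
$$v\le C\log2j=C\log(2v^2N/\ell^2).$$
This forces $v\le C(1+(\log(N/\ell^2))_+)$, and (13) completes the proof. ∎

Deleting the non-forest arcs of an exchange cuts it into upward paths, which we call *segments*. The segment ending at an idle agent, if there is one, is *terminal*. The others are *ordinary*, and each of them is followed by a jump. If the ordinary segments have $\ell_1,\ell_2,\dots$ agents, put $\Psi(\Gamma)=\sum_i\psi(\ell_i/h)$.

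**Proposition 2.** *Typically every exchange satisfies $\Psi(\Gamma)\le C\big(L+y(\Gamma)/t_0\big)$.*

*Proof.* For a small constant $\beta\le1/2$, let
$$\Omega_b=\sum_{\ell=1}^{\operatorname{dep}(b)}e^{\beta\psi(\ell/h)}\le Ch\,e^{\beta\operatorname{dep}(b)/h}.$$
The height bound gives $\Omega_b\le he^{CL}$. Typically also $\Omega=\sum_b\Omega_b\le CNh$. This follows from (6) and Markov's inequality when $k\ge\sqrt N$, and from $H\le Ch$ otherwise.

Condition on a marked forest with these properties. Take $\theta=A/t_0$, with the constant $A\ge2$ large enough that $\theta\ge4\Omega$. The jumps are independent and satisfy $\mathbb Ee^{-\theta y_{ab}}\le1/\theta$.

An exchange without an idle agent is determined by its list of segments. An exchange with an idle agent is determined by its list of ordinary segments and the bottom of its terminal segment. Its first ordinary segment, starting at $b$, is entered at cost $q_b$. Summing over exchanges with at least one ordinary segment gives
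$$\mathbb E\sum_\Gamma e^{\beta\Psi(\Gamma)-\theta y(\Gamma)}\le\sum_{r\ge1}\Big(\frac\Omega\theta\Big)^r+\sum_{b>k}e^{-\theta q_b}\,\frac{M\Omega_b}\theta\sum_{r\ge0}\Big(\frac\Omega\theta\Big)^r ,$$
where the second term is absent if $k=0$. By (5), the right side is at most $e^{CL}$. Markov's inequality now bounds every summand by $e^{CL}$, with a larger $C$. Taking logarithms gives the claim. ∎

*Proof of the upper bound for exponential weights.* Let $\Gamma$ be an exchange and put $y=y(\Gamma)$. Every arc of $\Gamma$ has $\sigma_{ab}\le2y$. If $y\le Lt_0$, then $\Gamma$ has at most $H+h\Psi(\Gamma)\le ChL$ arcs, so $\sigma(\Gamma)\le ChLy$.

Suppose $y>Lt_0$, so that $\Psi(\Gamma)\le Cy/t_0$. Let ordinary segment $i$ run from $b_i$ up to $a_i$. Along any arc, $d(z,\cdot)$ rises by at most the arc's length, and $d(\cdot,z)$ falls by at most its length. Forest arcs have length zero. Going once around $\Gamma$ therefore gives
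$$\sum_i\big(d(z,b_i)-d(z,a_i)\big)\le y,\qquad \sum_i\big(d(a_i,z)-d(b_i,z)\big)\le y,$$
and all terms are nonnegative.

At most $H+1$ arcs touch the terminal segment. For the other arcs use $\sigma_{ab}\le2(y_{ab}+d(b,z)+d(z,a))$. With Proposition 1, this gives
$$\begin{aligned}
\sigma(\Gamma)&\le(2H+4)y+2\sum_i\ell_i\big(d(z,b_i)+d(a_i,z)\big)\\
&\le(6H+4)y+2\sum_i\ell_i\big(d(z,a_i)+d(b_i,z)\big)\\
&\le(6H+4)y+CL\,\Psi(\Gamma)/N\ \le\ ChL\,y .
\end{aligned}$$
By (2), $\kappa\le ChL$. ∎

## VI. Optimality of the Divisor

### A. The lower bound

Suppose an exchange has $m$ busy agents, and no cheaper exchange contains any of them. Each of their assigned edges then has sensitivity equal to the cost of the exchange, so $\kappa\ge m$ by (2). We find such an exchange with $m\ge chL$ and cost at most $Ct_0$.

*Proof of the lower bound for exponential weights.* Condition on the prices and the marked forest. Suppose that $n$ busy agents have price at most $t$, taking $n=0$ when $k=0$. Consider exchanges of cost at most $t$ that use a jump and whose segments have at most $\ell$ agents each. A jump has length at most $t$ with probability at most $t$. Counting as in Proposition 2, the expected number of these exchanges is at most
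$$(1+n)\sum_{r\ge1}(M\ell t)^r. \tag{14}$$

**Case 1: $J\ge J_0$, for a large constant $J_0$.** Here $h=N/k$. Put $n=\lfloor J^{1/4}\rfloor$ and $t=q_{k+n}\le Cn/(Nk)$. Then $MHt\le CnL/J$. By (14), except with probability $Cn^2L/J$, no exchange of cost at most $t$ uses a jump. The exchanges of cost at most $t$ are then exactly the paths from $k+1,\dots,k+n$ to their roots, each closed by the arc leaving the root.

Run Wilson's algorithm from these $n$ agents, using independent walks continued until they hit $I$. By (4) and (6), the expected number of visits to $b$ at positive times is at most $Cnh\nu_b$. The same bound holds for the further visits after any given one. So the probability that some busy agent is visited twice, starting points included, is at most
$$(Cnh)^2\sum_b\nu_b^2+Cn^2h\,\nu_k\le Cn^2/J .$$
Outside this event, the forest paths are the walks themselves and share no busy agent.

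By (6), for a small constant $c_2$, each walk has at least $c_2h\log n$ busy positions with probability at least $cn^{-1/2}$. At least one walk does so, except with probability $e^{-c\sqrt n}$. All three error probabilities are small when $J_0$ is large. Hence $\kappa\ge c_2h\log n\ge chL$.

**Case 2: $J<J_0$.** Now $h$ and $hL$ are both of order $\sqrt N$. Typically some exchange costs at most $t=Ct_0$. For $k\ge\sqrt N$, use the path from agent $k+1$. For $k<\sqrt N$, (10) provides at least $cN^{3/2}$ jumps from open proper ancestors of $z$ into $U$. Each closes an exchange, and their lengths are independent mean-one exponentials.

It remains to show that exchanges of cost at most $t$ are unlikely to have at most $\eta h$ agents, for small $\eta$. By (5), $n\le C$. By (14), the probability of such an exchange with a jump is at most $C\eta$.

An exchange without a jump requires $k\ge1$. If $k\le\sqrt{\eta N}$, then Lemma 1(a) gives the unconditional bound $\mathbb P(q_{k+1}\le t)\le kNt\le C\sqrt\eta$. If $k>\sqrt{\eta N}$, apply (7) to the $n$ possible starting agents, which again gives $C\sqrt\eta$ for large $N$.

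Choose $\eta$ small. The cheapest exchange then typically has more than $\eta h$ agents, so $\kappa\ge\eta h-1\ge chL$. ∎

### B. General weights

*Proof of Theorem 1.* Scaling the weights does not change $\kappa$, so assume $f(0)=1$. Put $\zeta=N^{-3/4}$. The laws of $\min\{w,\zeta\}$ under $f$ and under the exponential density have squared Hellinger distance $O(\zeta^3)$. This quantity is subadditive over independent entries, and $MN\zeta^3\to0$. We can therefore couple the two matrices so that their truncations at $\zeta$ agree with probability tending to one.

In the exponential matrix, typically all prices, marks and distances are at most $C(\log N)^2/N$. For prices this is (3). For marks, $(u_a-q_M)_+$ is stochastically at most an exponential of rate $M$. For distances, use Proposition 1 with $\ell=1$; idle agents are reached at no cost and left at cost at most $q_M$.

Use the same $q$ and $u$ in (1) for both matrices. Any entry at which they differ gives an arc of length at least $\zeta/2$ in both. They therefore have the same optimal assignment, the same distances $d$, and the same exchanges of cost below $\zeta/2$. The lower bound transfers, since it concerns only exchanges of cost at most $Ct_0<\zeta/2$. Proposition 1 transfers as well.

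Proposition 2 remains true with every jump length capped at $\zeta/2$. Indeed,
$$\mathbb Ee^{-\theta\min\{y_{ab},\zeta/2\}}\le1/\theta+e^{-\theta\zeta/2}\le2/\theta ,$$
and we chose $\theta\ge4\Omega$. The capped lengths agree in the two matrices, so Proposition 2 holds for both. The upper bound was deduced deterministically from the two propositions and the height bound, so it also transfers. ∎

## VII. Spare Vehicles in Guidance

Suppose that vehicles are assigned to targets using measured weights with errors at most $\bar\epsilon_{aj}$. Compute the sensitivities and $\kappa$ from the measurements. If
$$\bar\epsilon_{aj}\le|s_{aj}|/\kappa\qquad\text{for all }a,j,$$
then the measured optimum is also a true optimum. This is the test against churning from [1], with the largest valid common fraction of the sensitivities.

The test is valid for every instance. A proposed divisor can be checked by solving one assignment problem, so $\kappa$ can be approximated from above by bisection. Randomness is needed only to predict its size, which Table I summarizes.

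**Table I. The optimal divisor for $N$ tasks**

| Spare agents $k$ | Worst case | Order for independent weights |
|---|---|---|
| $0\le k\le\sqrt N$ | $2N$ | $\sqrt N$ |
| $N^\alpha$, with $1/2<\alpha<1$ fixed | $2N$ | $N^{1-\alpha}\log N$ |
| $\alpha N$, with $0<\alpha\le1$ fixed | $2N$ | $\log N$ |

With a fixed percentage of spare vehicles, the one-at-a-time sensitivities are thus within a logarithmic factor of valid simultaneous tolerances, on every edge.

## VIII. Concluding Remarks

For independent random weights, the cost of using all element-wise sensitivities at once is of order $\sqrt N$ for up to $\sqrt N$ spare agents, and $(N/k)\log(ek^2/N)$ for $\sqrt N\le k\le N$. The lower bound comes from one long, cheap chain of task transfers. The upper bound shows that linking many such chains makes matters worse by at most a constant factor.

The theorem gives the order of $\kappa$, and leaves open its limiting law after normalization. It also does not cover weights given by distances between random points, which are dependent. Finding the optimal divisor in that geometric model is a natural next problem for guidance.
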